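\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\sloppy
\title{\LARGE \bf Stability of negative imaginary systems under discrete-time hybrid integrator-gain control: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A discrete-time hybrid integrator-gain system (HIGS) integrates its input while the result stays in a sector, and otherwise acts as a gain. Shi and Petersen showed that a suitably tuned HIGS stabilizes any minimal single-input single-output linear negative imaginary (NI) plant with no pole at $z=1$. We give a short, self-contained proof of their theorem. In either mode, the HIGS moves its state towards the gain-mode output by a fraction that is bounded away from zero. Stability then follows from one energy estimate and one observability test, with no linear matrix inequality, analysis of mode sequences or invariance principle. For the same plants, the proof gives global exponential stability whenever the two HIGS parameters are positive and the DC loop gain is less than one. A mass-spring system illustrates the result.
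\end{abstract}

\section{INTRODUCTION}
Hybrid integrator-gain systems (HIGS) were proposed in \cite{deenen} as a way to obtain integral action with less phase lag than a linear integrator. A HIGS has an integrator frequency $\omega_h$ and a gain value $k_h$, and its switching rule keeps its input-output pair in the sector $[0,k_h]$. Discrete-time versions for digital control were developed in \cite{sharif22,sharif24}.

Negative imaginary (NI) systems \cite{lanzon} model flexible structures with colocated force actuators and position sensors. They are controlled in positive feedback, under a condition on the DC loop gain. Continuous-time HIGS were shown to stabilize linear NI plants in \cite{shi22}. A discrete-time NI property that is inherited under zero-order hold (ZOH) sampling was defined in \cite{spv}.

Shi and Petersen \cite[Theorem 2]{sp} combined the two discrete-time notions. Their theorem concerns a minimal single-input single-output (SISO) linear NI plant $G(z)$ with no pole at $z=1$. It states that a HIGS with $0<\omega_h\leq k_h<1/G(1)$ makes the closed loop asymptotically stable. Their proof builds a nonincreasing Lyapunov function from the linear matrix inequality (LMI) of \cite{spv}, a Schur complement and a dissipation inequality checked in each mode. It then follows the possible modes through time to exclude nonzero trajectories on which this function is constant. The most recent proof known to us is that of the multivariable version in \cite[Theorem 3]{sdpm}, which assumes a quadratic storage function and follows the same plan.

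The proof in this paper removes the modes at the outset. We show that a HIGS is a first-order filter whose coefficient varies in a fixed interval. An energy estimate then makes the tracking error of this filter square summable, and observability passes this property to the state. The only information needed about the plant's energy is derived from the definition of an NI system by superposition. Apart from the definitions, we rely only on textbook facts about controllability and observability. The same argument gives global exponential stability, does not use the condition $\omega_h\leq k_h$, and does not require the plant's storage function to be quadratic or continuous.

Several ingredients come from earlier work. Our energy function has the form used in \cite{spv,sp}, with the required supply of Willems \cite{willems} as the plant's storage function. The plant's steady states, which we use to bound it, also drive the proof of the LMI in \cite{spv}. When its coefficient is constant, our filter is the discrete-time integral resonant controller of \cite{irc}, and the dissipation term that we obtain appears for that case in \cite[Eq.~(40)]{irc}. Output injection is a standard device in adaptive control \cite{ioannou}, and the passage from square summability to exponential decay is the discrete form of an argument of Datko \cite{datko}.

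Section \ref{sec:pre} describes the plant and the controller. Section \ref{sec:main} proves one lemma about each, followed by the stability theorem. Section \ref{sec:example} revisits the example of \cite{sp}, and Section \ref{sec:conclusion} concludes.

Notation: We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. For a sequence $w=(w_k)_{k\geq0}$, we put $\|w\|_{\ell_2}=(\sum_k\|w_k\|^2)^{1/2}$. A positive definite function is one that vanishes at the origin and is positive elsewhere.

\section{PRELIMINARIES}\label{sec:pre}
\subsection{Discrete-time NI systems}
The plant is the SISO linear system
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,
\end{equation}
with $x_k\in\mathbb R^n$, $u_k,y_k\in\mathbb R$ and transfer function $G(z)=C(zI-A)^{-1}B$.

\begin{definition}\label{def:NI}\cite{spv,sp}
We call (\ref{eq:plant}) NI if some positive definite function $V\colon\mathbb R^n\to\mathbb R$ satisfies
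\begin{equation}\label{eq:NI}
V(x_{k+1})-V(x_k)\leq u_k(y_{k+1}-y_k)
\end{equation}
for every state $x_k$ and input $u_k$.
\end{definition}

The plant is minimal if it is observable and controllable, the latter meaning that $[\,B\ AB\ \cdots\ A^{n-1}B\,]$ has rank $n$. We use two standard facts about observability; see, e.g., \cite{sontag}. First, a pair $(A,C)$ is observable if and only if no complex eigenvector of $A$ lies in the kernel of $C$ (the eigenvector test). Second, if $(A,C)$ is observable, then $A-LC$ is nilpotent for some real $L$ (pole placement).

\subsection{Discrete-time hybrid integrator-gain systems}
We use the HIGS of \cite{sharif22} in the form given in \cite{sp}. It has input $e_k\in\mathbb R$, state $v_k\in\mathbb R$ and output $v_{k+1}$, where
\begin{equation}\label{eq:HIGS}
v_{k+1}=
\begin{cases}
v_k+\omega_he_k, & (v_k,e_k)\in\mathcal F,\\
k_he_k, & (v_k,e_k)\notin\mathcal F,
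\end{cases}
\end{equation}
and
\begin{equation*}
\mathcal F=\Big\{(v,e)\ \Big|\ (v+\omega_he)e\geq\tfrac{1}{k_h}(v+\omega_he)^2\Big\}.
\end{equation*}
The two lines of (\ref{eq:HIGS}) are the integrator mode and the gain mode. The positive feedback interconnection with the plant is
\begin{equation}\label{eq:loop}
e_k=y_k,\qquad u_k=v_{k+1},
\end{equation}
and its state is $\xi_k=[\,x_k^T\ \ v_k\,]^T$.

\section{MAIN RESULTS}\label{sec:main}
\subsection{Filter property of the HIGS}
One equation describes both modes of the HIGS.

\begin{lemma}\label{lem:HIGS}
Let $\omega_h,k_h>0$ and $a=\omega_h/(\omega_h+k_h)$. For any $v_k$ and $e_k$, the update (\ref{eq:HIGS}) satisfies
\begin{equation}\label{eq:filter}
v_{k+1}-v_k=\alpha_k(k_he_k-v_k)
\end{equation}
for some $\alpha_k\in[a,1]$.
\end{lemma}
\begin{proof}
In the gain mode, take $\alpha_k=1$. In the integrator mode, the inequality defining $\mathcal F$ reads $v_{k+1}(k_he_k-v_{k+1})\geq0$, so $v_{k+1}$ lies between $0$ and $k_he_k$. Hence $k_he_k-v_{k+1}=\theta e_k$ for some $\theta\in[0,k_h]$. Adding $v_{k+1}-v_k=\omega_he_k$ gives $k_he_k-v_k=(\omega_h+\theta)e_k$. Take $\alpha_k=\omega_h/(\omega_h+\theta)$.
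\end{proof}

\subsection{A storage function for the plant}
Next, we relate the energy of the plant to its DC gain $G(1)$.

\begin{lemma}\label{lem:plant}
Suppose (\ref{eq:plant}) is controllable and NI, and $\det(I-A)\neq0$. Then there are a function $R\colon\mathbb R^n\to\mathbb R$ and a constant $c$ such that (\ref{eq:NI}) holds with $R$ in place of $V$, and
\begin{equation}\label{eq:bounds}
sCx-\tfrac12G(1)s^2\leq R(x)\leq c\|x\|^2
\end{equation}
for all $x\in\mathbb R^n$ and $s\in\mathbb R$.
\end{lemma}
\begin{proof}
Call a finite trajectory of (\ref{eq:plant}) a path, and call the sum $\sum_ju_j(y_{j+1}-y_j)$ along it its work. Let $R(x)$ be the infimum of the work over all paths from $0$ to $x$. By (\ref{eq:NI}), each such path has work at least $V(x)\geq0$. By controllability, $x$ is reached in $n$ steps by inputs that are linear in $x$, and the work of this path is a quadratic form in $x$. Hence $0\leq R(x)\leq c\|x\|^2$. Appending one step to a path shows that $R$ satisfies (\ref{eq:NI}), and scaling paths shows that $R(2x)=4R(x)$.

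Let $\bar x=(I-A)^{-1}B$, so that $\bar x=A\bar x+B$ and $C\bar x=G(1)$. Given a path from $0$ to $x$, add $s$ to each input and $\bar xs$ to each state. The result is a path from $\bar xs$ to $x+\bar xs$. The output increments are unchanged and sum to $Cx$, so the work changes by $sCx$. Preceding this path by one from $0$ to $\bar xs$ and taking infima, we obtain
\begin{equation}\label{eq:superpose}
0\leq R(x+\bar xs)\leq R(x)+sCx+R(\bar xs).
\end{equation}
For $x=\bar xs$, this gives $4R(\bar xs)\leq2R(\bar xs)+G(1)s^2$; that is,
\begin{equation}\label{eq:static}
R(\bar xs)\leq\tfrac12G(1)s^2.
\end{equation}
Substituting (\ref{eq:static}) in (\ref{eq:superpose}) and replacing $s$ by $-s$ gives the lower bound in (\ref{eq:bounds}).
\end{proof}

\subsection{Stability of the closed-loop interconnection}
The following theorem contains \cite[Theorem 2]{sp}, since $0<\omega_h\leq k_h<1/G(1)$ implies (\ref{eq:cond}).

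\begin{theorem}\label{thm:main}
Let the SISO plant (\ref{eq:plant}) be minimal and NI, with $\det(I-A)\neq0$, and let
\begin{equation}\label{eq:cond}
\omega_h>0,\qquad k_h>0,\qquad k_hG(1)<1.
\end{equation}
Then the origin of the interconnection (\ref{eq:plant}), (\ref{eq:HIGS}), (\ref{eq:loop}) is globally exponentially stable, and in particular asymptotically stable.
\end{theorem}
\begin{proof}
Let $r_k=k_hy_k-v_k$. By Lemma \ref{lem:HIGS},
\begin{equation}\label{eq:u}
u_k=v_{k+1}=v_k+\alpha_kr_k,\qquad 0<a\leq\alpha_k\leq1.
\end{equation}
The constants $c_1$ and $M$ below do not depend on $\xi_0$.

\noindent\textit{\textbf{Step 1}. The error $r$ is square summable.} With $R$ from Lemma \ref{lem:plant}, let
\begin{equation*}
W(\xi)=R(x)-vCx+\frac{v^2}{2k_h}.
\end{equation*}
Taking $s=v$ in (\ref{eq:bounds}) and using $G(1)<1/k_h$, we have $0\leq W(\xi)\leq c_1\|\xi\|^2$. Also, $R(x_{k+1})-R(x_k)\leq v_{k+1}(y_{k+1}-y_k)$, so
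\begin{align}
W(\xi_{k+1})-W(\xi_k)
&\leq(v_{k+1}-v_k)\Big(\frac{v_{k+1}+v_k}{2k_h}-y_k\Big)\notag\\
&=-\frac{\alpha_k(2-\alpha_k)}{2k_h}r_k^2\leq-\frac{a}{2k_h}r_k^2.\label{eq:decrease}
\end{align}
Summing over $k$ yields
\begin{equation}\label{eq:r}
\|r\|_{\ell_2}^2\leq\frac{2k_hc_1}{a}\|\xi_0\|^2.
\end{equation}

\noindent\textit{\textbf{Step 2}. The state $\xi$ is square summable.} By (\ref{eq:plant}) and (\ref{eq:u}), we have $\xi_{k+1}=\widehat A\xi_k+\widehat B\alpha_kr_k$ and $r_k=\widehat C\xi_k$, where
\begin{equation*}
\widehat A=\begin{bmatrix}A&B\\0&1\end{bmatrix},\quad
\widehat B=\begin{bmatrix}B\\1\end{bmatrix},\quad
\widehat C=\begin{bmatrix}k_hC&-1\end{bmatrix}.
\end{equation*}
The pair $(\widehat A,\widehat C)$ passes the eigenvector test. Indeed, suppose $(x,v)$ is an eigenvector of $\widehat A$ with $v=k_hCx$. If $v=0$, then $x$ is an eigenvector of $A$ with $Cx=0$, contrary to the observability of the plant. If $v\neq0$, then the eigenvalue is $1$, so $x=(I-A)^{-1}Bv$ and $v=k_hG(1)v$, contrary to (\ref{eq:cond}).

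We may therefore choose $L$ such that $F=\widehat A-L\widehat C$ satisfies $F^{n+1}=0$. Then
\begin{equation*}
\xi_{k+1}=F\xi_k+w_k,\qquad w_k=(L+\widehat B\alpha_k)r_k.
\end{equation*}
Thus $\xi_k=F^k\xi_0+\sum_{j=0}^{k-1}F^jw_{k-1-j}$, and the triangle inequality gives
\begin{equation*}
\|\xi\|_{\ell_2}\leq\Big(\sum_{j=0}^n\|F^j\|\Big)\big(\|\xi_0\|+\|w\|_{\ell_2}\big).
\end{equation*}
Since $\|w_k\|\leq(\|L\|+\|\widehat B\|)|r_k|$, it follows from (\ref{eq:r}) that, for some $M>1$,
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty\|\xi_k\|^2\leq M\|\xi_0\|^2.
\end{equation}
Hence $\|\xi_k\|^2\leq M\|\xi_0\|^2$ and $\xi_k\to0$, which is global asymptotic stability.

For the rate, let $T_k=\sum_{j\geq k}\|\xi_j\|^2$. Applying (\ref{eq:sum}) to the trajectory that starts at $\xi_k$ gives $T_k\leq M(T_k-T_{k+1})$. Therefore $\|\xi_k\|^2\leq T_k\leq M(1-1/M)^k\|\xi_0\|^2$.
\end{proof}

The remarks below are not needed for the proof.

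\begin{remark}
The update (\ref{eq:HIGS}) is discontinuous. At a point with $v+\omega_he=0$ and $e\neq0$ it returns $0$, whereas at arbitrarily close points it returns $k_he$. The usual invariance principle assumes a continuous map, so a proof that only excludes nonzero trajectories with constant $W$ needs a further argument to obtain convergence. The estimates above hold along every trajectory and use no continuity.
\end{remark}

\begin{remark}\label{rem:sharp}
Under the other assumptions of Theorem \ref{thm:main}, the condition $k_hG(1)<1$ is also necessary for asymptotic stability. Start from $(x_0,v_0)=(\bar xs,s)$, with $s\neq0$ arbitrarily small. If $k_hG(1)=1$, then $r_0=0$ and this point is an equilibrium. If $k_hG(1)>1$, then (\ref{eq:static}) gives $W(\xi_0)\leq\frac12(1/k_h-G(1))s^2<0$. The derivation of (\ref{eq:decrease}) does not use the gain condition, and $R\geq0$. Hence $-v_ky_k\leq W(\xi_k)\leq W(\xi_0)<0$ for all $k$, and $\xi_k$ does not tend to zero.
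\end{remark}

\begin{remark}
Theorem \ref{thm:main} also holds for the trimodal HIGS in \cite[Eq.~(37)]{sdpm}, because the controller enters the proof only through Lemma \ref{lem:HIGS}. That HIGS differs from (\ref{eq:HIGS}) only in setting $v_{k+1}=0$ when $(v_k+\omega_he_k)e_k<0$. In this case $v_k=-\beta e_k$ with $\beta>\omega_h$, and (\ref{eq:filter}) holds with $\alpha_k=\beta/(\beta+k_h)\in[a,1]$.
\end{remark}

\section{EXAMPLE}\label{sec:example}
We apply Theorem \ref{thm:main} to the undamped mass-spring system of \cite{sp}. A mass of $0.04$\,kg is attached to a wall by a spring of stiffness $2$\,N/m, and to a second mass of $0.02$\,kg by a spring of stiffness $1$\,N/m. The input is a force on the second mass, and the output is the displacement of that mass. This fourth-order model is minimal, since its transfer function is
\begin{equation*}
\frac{50(s^2+75)}{(s^2+25)(s^2+100)}.
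\end{equation*}

After ZOH sampling with period $0.04$\,s, the eigenvalues of $A$ are $e^{\pm0.2j}$ and $e^{\pm0.4j}$. They are distinct and different from $1$, so the sampled model is minimal and $\det(I-A)\neq0$. The force is constant over each period and does work $u_k(y_{k+1}-y_k)$. Hence the mechanical energy satisfies (\ref{eq:NI}) with equality. Sampling preserves the DC gain, so $G(1)=3/2$.

By Theorem \ref{thm:main} and Remark \ref{rem:sharp}, a HIGS with $\omega_h,k_h>0$ asymptotically stabilizes this plant if and only if $k_h<2/3$, and the stability is then global and exponential. For the values $\omega_h=0.1$ and $k_h=0.6$ simulated in \cite{sp}, the filter coefficient satisfies $1/7\leq\alpha_k\leq1$. The choice $\omega_h=1$ and $k_h=0.6$, which violates the condition $\omega_h\leq k_h$ of \cite{sp}, is also stabilizing.

\section{CONCLUSION AND FUTURE WORK}\label{sec:conclusion}
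Writing a discrete-time HIGS as a first-order filter with a varying coefficient reduces the stability theorem of \cite{sp} to an energy estimate and an observability test. For a minimal SISO linear NI plant with no pole at $z=1$ and a HIGS with positive parameters, the closed loop is globally exponentially stable exactly when $k_hG(1)<1$.

The decay rate obtained here depends on the auxiliary matrix $L$ and has not been optimized. Sharper estimates could guide the choice of $\omega_h$ and $k_h$. Nonlinear NI plants are another direction, for which substitutes for superposition and pole placement would be needed.

\end{document}
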